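# Learning Sparse Causal Models Needs No Oversized Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen, Mooij and Heskes showed that the complete PAG of a causal model with $N$ observed variables and degree at most $k$ can be learned from $O(N^{2(k+2)})$ independence tests, allowing for latent variables and selection bias. Their algorithm may condition on $N-2$ variables where three would do. We show that $O(N^{k+2})$ tests suffice, with no conditioning set larger than every correct algorithm needs on that same model.

More generally, let the admissible conditioning sets be any family closed under subsets. Without selection bias, $O(N^{2k+1})$ admissible tests determine the answers to all admissible tests, and for $k\ge4$ some families require $\Omega(N^{2k})$. With selection bias the upper bound holds if undirected neighbourhoods are admissible. Otherwise exponentially many tests can be necessary.

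## 1 Preliminaries

We use the framework of Richardson and Spirtes (2002). Throughout, $k\ge2$ is a known constant, and a *test* asks an oracle whether a set $\mathbf Z$ separates two nodes in an unknown MAG $\mathcal M$ on $N$ nodes.

### 1.1 Graphs and walks

Edges are directed, bidirected or undirected, with at most one edge per pair. We write $Pa(X)$ for the parents of $X$, $Ne(X)$ for the nodes joined to $X$ by undirected edges, and $Bd(X)=Pa(X)\cup Ne(X)$. Nodes joined by a bidirected edge are *spouses*. The subgraph induced on $\mathbf Q$ is $\mathcal M[\mathbf Q]$.

A node $X$ is *anterior* to $Y$ if $X=Y$, or some path from $X$ to $Y$ has a tail at the start of each edge. The set $Ant(\cdot)$ consists of all nodes anterior to one of its arguments. A graph is *ancestral* if an arrowhead at $X$ on an edge to $Y$ implies $X\notin Ant(Y)$, and no node has both an arrowhead and an undirected edge. A node with an arrowhead is then anterior only to its descendants.

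Walks may repeat nodes. An interior occurrence of a node is a *collider* if both its edges have an arrowhead there, and a *noncollider* otherwise. A walk is

- **$\mathbf Z$-free** if none of its noncolliders is in $\mathbf Z$;
- **open** given $\mathbf Z$ if it is $\mathbf Z$-free and all its colliders are in $\mathbf Z$.

Following a walk onward from a tail shows that each of its nodes is anterior to an endpoint or to a collider.

A set $\mathbf Z$ not containing $X,Y$ *separates* them if no walk between them is open given $\mathbf Z$. This is *m*-separation. A *maximal ancestral graph* (MAG) is an ancestral graph in which every nonadjacent pair has a separating set. MAGs with the same separations are *equivalent*. The *PAG* displays the skeleton and the edge marks shared by an equivalence class.

### 1.2 Separation in ancestral graphs

We need three known results. For a node set $\mathbf A$, let $\mathbf A^a$ be the undirected graph on $\mathbf A$ that joins two nodes if a path inside $\mathbf A$ without noncolliders connects them.

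**Fact 1** (Richardson and Spirtes, 2002, Theorem 3.18; see van der Zander et al., 2019, §2.1, for walks). In an ancestral graph, let $X,Y\notin\mathbf Z$ and $\mathbf A=Ant(X,Y,\mathbf Z)$. The following are equivalent:

1. $\mathbf Z$ does not separate $X$ and $Y$;
2. a $\mathbf Z$-free path inside $\mathbf A$ joins them;
3. a $\mathbf Z$-free walk inside $\mathbf A$ joins them;
4. a path in $\mathbf A^a$ that avoids $\mathbf Z$ joins them.

The cited theorem is (1)⇔(4). For the rest, an *m*-connecting path satisfies (2), and the endpoints and noncolliders of a walk as in (3) trace a walk in $\mathbf A^a$.

Call a set $\mathbf Q$ **closed** in a MAG if each nonadjacent pair in $\mathbf Q$ is separated by a subset of $\mathbf Q$. The marginal MAG over a closed set is the induced subgraph, which gives:

**Fact 2** (Richardson and Spirtes, 2002, Theorem 4.18). If $\mathbf Q$ is closed in a MAG $\mathcal G$, then $\mathcal G[\mathbf Q]$ is a MAG with the same separations as $\mathcal G$ within $\mathbf Q$.

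**Fact 3** (Zhang, 2008). The skeleton of a MAG, together with one separating set for each nonadjacent pair, determines its equivalence class. From these data, the PAG and one member of the class can be computed in polynomial time.

A separating set is *irreducible* if removing any single node destroys the separation. Any separating set can be pruned to an irreducible one with $O(N^2)$ tests on its subsets, as in Tian et al. (1998).

A nonadjacent pair is **crossed** if each of its nodes has a spouse that is an ancestor of the other. The next lemma collects elementary properties, most of which appear in some form in Claassen et al. (2014).

**Lemma 1.** Let $X\ne Y$ be nodes of an ancestral graph, and let $\mathbf A=Ant(X,Y)$.

1. If $\mathbf Z$ separates $X,Y$, so does every $\mathbf Z'$ with $\mathbf Z\cap\mathbf A\subseteq\mathbf Z'\subseteq\mathbf A\setminus\{X,Y\}$.
2. If no subset of $\mathbf Z$ separates $X,Y$, then a $\mathbf Z$-free path inside $\mathbf A$ joins them. If $X\notin Ant(Y)$, every path from $X$ to $Y$ inside $\mathbf A$ has an arrowhead at $X$.
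3. Irreducible separating sets of $X,Y$ lie in $\mathbf A$.
4. If $X,Y$ are nonadjacent and not separated by $Bd(X)$, then $Y\notin Ant(X)$, and $X$ is adjacent to a node of $Ant(Y)$. If $Bd(Y)$ also fails to separate them, the pair is crossed.
5. If the pair is crossed, neither $X$ nor $Y$ is anterior to any other node of $\mathbf A$.

*Proof.* (1) A $\mathbf Z'$-free walk inside $\mathbf A$ is $\mathbf Z$-free. Apply Fact 1.

(2) Fact 1, applied to $(\mathbf Z\cap\mathbf A)\setminus\{X,Y\}$, gives the path. Suppose a path inside $\mathbf A$ starts with a tail at $X$. Then $X$ is anterior to all its nodes up to the first collider, or up to $Y$ if there is none. That collider is not anterior to its predecessor, hence not to $X$, so it is anterior to $Y$. In either case $X\in Ant(Y)$.

(3) Suppose $\mathbf Z$ is irreducible and $\mathbf Z\setminus\mathbf A\neq\varnothing$. If some node of $\mathbf Z\setminus\mathbf A$ has an arrowhead, let $W$ be such a node with no proper descendant in $\mathbf Z$. Otherwise let $W$ be any node of $\mathbf Z\setminus\mathbf A$. In both cases $W$ is anterior to no other node of $\mathbf Z$ that has an arrowhead. Take a walk between $X$ and $Y$ that is open given $\mathbf Z\setminus\{W\}$. Since $W$ is anterior to no endpoint or collider, it is not on the walk. So the walk is open given $\mathbf Z$, a contradiction.

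(4) Let $U$ follow $X$ on a $Bd(X)$-free path to $Y$ inside $\mathbf A$. A tail at $U$ on the first edge would make $U$ a noncollider in $Bd(X)$. So the mark is an arrowhead and $U\in Ant(Y)\setminus Ant(X)$, which gives $Y\notin Ant(X)$. If $Bd(Y)$ also fails, then $X\notin Ant(Y)$, which forces $X\leftrightarrow U$. The same argument applies to $Y$.

(5) If $X$ were anterior to $Y$, then a spouse of $Y$ would be too, which is impossible. As $X$ has an arrowhead, it is anterior only to its descendants. A proper descendant in $\mathbf A$ would give $X\in Ant(Y)$ or a directed cycle. The case of $Y$ is symmetric. ∎

### 1.3 The cost of a test

Tests become less reliable as their conditioning sets grow, and some variables are harder to condition on than others.

**Definition 1.** A **cost** is a function $c$ on node sets with $c(\mathbf Z')\le c(\mathbf Z)$ whenever $\mathbf Z'\subseteq\mathbf Z$. It is *additive* if it is a sum of nonnegative node weights. Given a budget $b\ge c(\varnothing)$, the sets in $\mathcal F=\{\mathbf Z:c(\mathbf Z)\le b\}$, and the tests that condition on them, are **admissible**.

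Every nonempty family closed under subsets arises in this way. The main example is $c(\mathbf Z)=|\mathbf Z|$.

**Definition 2.** Let $\mathcal C$ be a class of MAGs on the same nodes, not all equivalent, and let $\mathcal M\in\mathcal C$. The **necessary cost** $\kappa_{\mathcal C}(\mathcal M)$ is the least budget such that every member of $\mathcal C$ that agrees with $\mathcal M$ on all admissible tests is equivalent to $\mathcal M$.

A deterministic algorithm that is correct on $\mathcal C$ must, on $\mathcal M$, perform a test of cost at least $\kappa_{\mathcal C}(\mathcal M)$. Otherwise it would run identically on an inequivalent model.

The FCI+ algorithm of Claassen et al. (2013, 2014) uses $O(N^{2(k+2)})$ tests but does not control their cost, a drawback its authors point out. Consider the degree-three MAG
$$X\leftrightarrow U\to Y,\qquad Y\leftrightarrow V\to X,\qquad U\leftarrow Z_1\leftarrow\dots\leftarrow Z_n\to V .$$
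Every nonadjacent pair has a separating set of at most three nodes. FCI+ separates $X,Y$ with a set that contains $U,V$ and includes the stored separating set of each pair of its members. This set contains every $Z_i$, so it has $N-2$ nodes.

Yet the necessary size cannot be bounded in terms of $k$. Take paths $X\leftrightarrow U_1\leftrightarrow\dots\leftrightarrow U_n$ and $Y\leftrightarrow V_1\leftrightarrow\dots\leftrightarrow V_n$, with $U_i\leftarrow W_i\to V_i$. Let the $U_i$ point to distinct new nodes on a directed path into $Y$, and do the same for the $V_i$ and $X$. This MAG has degree four, and by Fact 1 every separating set of $X,Y$ contains all the $W_i$.

Anytime FCI (Spirtes, 2001) and ICD (Rohekar et al., 2021) can respect a size limit $s$, as can the algorithm of Kocaoglu (2023) for DAGs. The bound that comes with such a limit is $O(N^{s+2})$ tests. RFCI (Colombo et al., 2012) uses smaller tests but gives up completeness. The bound of Akbari et al. (2021) depends on the size of confounded components, which the degree does not control. Without latent variables, Ganian et al. (2024) and Korhonen et al. (2024) study the size of conditioning sets, and Franquesa Monés et al. (2026) study the number of tests.

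Our aim is to respect any budget, with a number of tests whose exponent does not depend on the budget. The results are Theorems 1 and 2 in §2.6.

## 2 Admissible separating sets

Like FCI+, we build large candidate sets from separating sets found earlier. We then assume that a candidate separates, derive the equivalence class that this would imply on the candidate's nodes, and test the cheapest separating set in that class. The candidate itself need not be tested.

### 2.1 Representing the admissible tests

The following construction extends the closure graphs of Kocaoglu (2023), and his path-replacement argument, from DAGs and size limits to MAGs and arbitrary costs.

**Definition 3.** The **closure** $\mathcal M^{\mathcal F}$ joins $X$ and $Y$ if no admissible set separates them in $\mathcal M$. The mark at $X$ is a tail if $X\in Ant(Y)$ in $\mathcal M$, and an arrowhead otherwise.

**Lemma 2.** The closure is a MAG that contains $\mathcal M$, has the same anterior relation, and agrees with $\mathcal M$ on every admissible test.

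*Proof.* Containment and equality of the anterior relations follow from the definition. A node with an undirected edge in the closure is mutually anterior with another node, so it has an undirected edge in $\mathcal M$. A node with an arrowhead in the closure has one in $\mathcal M$, by Lemma 1(2) with $\mathbf Z=\varnothing$. Hence the closure is ancestral.

Open walks in $\mathcal M$ remain open in the closure. Conversely, let $\mathbf Z$ be admissible, and take a $\mathbf Z$-free walk of the closure between $X$ and $Y$ inside $Ant(X,Y,\mathbf Z)$. For each of its edges $UV$, no subset of $\mathbf Z$ separates $U,V$ in $\mathcal M$. Replace the edge by the path of Lemma 1(2), which has an arrowhead at each end where the edge had one. The result is a $\mathbf Z$-free walk of $\mathcal M$ inside the same set. So the graphs agree on admissible tests, which also makes the closure maximal. ∎

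In words: the PAG of the closure encodes the answer to every admissible test. If every nonadjacent pair has an admissible separating set, it is the PAG of $\mathcal M$. Note that the closure of a sparse graph can be dense.

### 2.2 Capturing the cheapest separating set

A closed set is only required to contain one separating set per pair. It turns out to contain all the minimal ones. This parallels collapsibility in undirected graphs (Asmussen and Edwards, 1983).

**Lemma 3.** Let $\mathbf Q$ be closed in a MAG $\mathcal G$, and let $U,V\in\mathbf Q$. If $\mathbf Z\subseteq Ant(U,V)$ separates $U,V$, then so does $\mathbf Z\cap\mathbf Q$.

*Proof.* Put $\mathbf A=Ant(U,V)$ and $\mathbf Q'=\mathbf Q\cap\mathbf A$. Then $Ant(\mathbf Q')=\mathbf A$, and $\mathbf Q'$ is closed by Lemma 1(1). Suppose a path in $\mathbf A^a$ from $U$ to $V$ avoids $\mathbf Z\cap\mathbf Q$.

Let $W,W'$ be successive members of $\mathbf Q'$ along this path. By Fact 1, they are not separated by $\mathbf Q'\setminus\{W,W'\}$. By Fact 2 the same holds in $\mathcal G[\mathbf Q']$, where a connecting path can have no noncolliders. So $W,W'$ are adjacent in $\mathbf A^a$.

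We may therefore delete all nodes outside $\mathbf Q'$ from the path. What remains avoids $\mathbf Z$, contradicting Fact 1. ∎

Next we show how to obtain a closed set around a crossed pair. The proof adapts the merging of path segments used by Claassen et al. (2014) for their hierarchy lemma. Closedness here refers to the possibly dense closure, but only the parents in the sparse graph $\mathcal M$ need to be supplied.

**Lemma 4.** Let $\{X,Y\}$ be crossed in $\mathcal M$ and have an admissible separating set. Let
$$\{X,Y\}\cup Pa_{\mathcal M}(X)\cup Pa_{\mathcal M}(Y)\subseteq\mathbf Q\subseteq Ant(X,Y),$$
and suppose $\mathbf Q\setminus\{X\}$ and $\mathbf Q\setminus\{Y\}$ are closed in $\mathcal G=\mathcal M^{\mathcal F}$. Then $\mathbf Q\setminus\{X,Y\}$ separates $X,Y$ in $\mathcal G$. In particular, $\mathbf Q$ is closed in $\mathcal G$.

*Proof.* Put $\mathbf A=Ant(X,Y)$. Choose an admissible separating set $\mathbf Z\subseteq\mathbf A$, and let $\mathbf Z_0=\mathbf Z\cap\mathbf Q$. By Lemmas 2 and 1(1), it suffices to show that $\mathbf Z_0$ separates $X,Y$ in $\mathcal M$. All walks below are in $\mathcal M$.

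*Step 1: pass from $\mathbf Z_0$ to $\mathbf Z$ for the other pairs.* Let $\{U,V\}\ne\{X,Y\}$ be a pair in $\mathbf Q$ joined by a $\mathbf Z_0$-free walk inside $Ant(U,V)$. We claim that a $\mathbf Z$-free path inside $Ant(U,V)$ also joins them.

If not, the admissible set $\mathbf Z'=(\mathbf Z\cap Ant(U,V))\setminus\{U,V\}$ separates them in $\mathcal M$, hence in $\mathcal G$. The pair lies in one of the two given closed sets, and $X,Y\notin\mathbf Z'$. By Lemma 3, the set $\mathbf Z'\cap\mathbf Q\subseteq\mathbf Z_0$ separates them in $\mathcal G$, hence in $\mathcal M$. This contradicts the given walk.

*Step 2: divide an open walk.* Suppose a walk $\omega$ from $X$ to $Y$ is open given $\mathbf Z_0$. It lies inside $\mathbf A$, and we may assume that $X,Y$ occur only at its ends.

Mark every occurrence of a node of $\mathbf Q$ on $\omega$. All colliders are marked, so each piece between successive marks lies in the anterior set of its two ends. While at least two interior marks remain, erase, if possible, an interior mark whose node is in $\mathbf Z$ and is anterior to the node at a neighbouring mark. After each erasure, every piece still lies in the anterior set of its ends. Let the final marks be
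$$X=V_0,V_1,\dots,V_m=Y .$$

*Step 3: show that $m\ge2$, and that no interior $V_i\in\mathbf Z$ is anterior to $V_{i-1}$ or $V_{i+1}$.* This could fail only if $m=1$, or if $m=2$ and $V_1\in\mathbf Z$. Marked noncolliders are outside $\mathbf Z$ and are never erased. So in both cases no noncollider of $\omega$ is in $\mathbf Q$.

Consequently the second node of $\omega$ is not a parent of $X$. By Lemma 1(5) it is a spouse of $X$. Likewise the penultimate node is a spouse of $Y$. Such a walk contains a collider, so it had an interior mark, and $m\ne1$.

If $m=2$, then $V_1$ is anterior to an endpoint, say $Y$. The last piece then lies in $Ant(Y)$. But it contains a spouse of $Y$, a contradiction.

*Step 4: replace the pieces.* Drop the pieces with equal ends; by Step 3 those ends are outside $\mathbf Z$. Replace every other piece by the path from Step 1. By Step 3 and Lemma 1(2), each interior $V_i\in\mathbf Z$ is a collider on the resulting walk. This walk is $\mathbf Z$-free and joins $X$ to $Y$ inside $\mathbf A$, contradicting the choice of $\mathbf Z$. ∎

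### 2.3 Building the proposals

A **record** stores one irreducible separating set $Sep(U,V)$ for each of some pairs, which we call *recorded*. It is *complete for $\mathcal F$* if its sets are admissible and every pair with an admissible separating set is recorded. By Lemma 2 and Fact 3, a complete record yields the PAG of $\mathcal M^{\mathcal F}$.

Following Claassen et al. (2013), the *hierarchy* $HIE(\mathbf B)$ is the least superset of $\mathbf B$ that contains $Sep(U,V)$ whenever it contains a recorded pair $\{U,V\}$. By Lemma 1(3), $HIE(\mathbf B)\subseteq Ant(\mathbf B)$.

A *description* is a skeleton with a claimed separating set for each nonadjacent pair. We can find a MAG that fits a description, if one exists, in polynomial time: run the procedure of Fact 3 within its time bound and check the output.

Suppose that for each $X$ we know a set $Cand(X)\supseteq Pa(X)$ of other nodes. The set of all other nodes will always do.

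**Definition 4.** For an unrecorded pair $\{X,Y\}$, form the following descriptions. Unless stated otherwise, unrecorded pairs are adjacent and recorded pairs have their stored sets.

- **Type A.** For each $\mathbf B\subseteq Cand(X)\setminus\{Y\}$ with $|\mathbf B|\le k$ and $X\notin HIE(\mathbf B\cup\{Y\})$, take the nodes $\mathbf Q=HIE(\mathbf B\cup\{Y\})\cup\{X\}$. Declare $X$ adjacent exactly to $\mathbf B$, and separated from each remaining node by $\mathbf B$. Do the same with $X$ and $Y$ exchanged.
- **Type B.** For each $\mathbf B\subseteq Cand(X)\cup Cand(Y)$ with $|\mathbf B|\le2k-2$, take the nodes $\mathbf Q=HIE(\mathbf B\cup\{X,Y\})$. Declare $X,Y$ nonadjacent and separated by $\mathbf Q\setminus\{X,Y\}$.

For each description that fits a MAG, the **proposal** is a cheapest separating set of $X,Y$ in that MAG, with ties broken by a fixed rule.

There are $O(N^{2k-2})$ proposals per pair, and they do not depend on the budget. For additive costs, each is a minimum-weight vertex cut by Fact 1 and Lemma 1(1), so it can be computed in polynomial time (van der Zander et al., 2019).

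**Lemma 5.** Let $\mathcal M$ have degree at most $k$, and let all sets $Ne(W)$ and all recorded sets be admissible. Among the unrecorded pairs with an admissible separating set, let $\{X,Y\}$ minimize $|Ant(X,Y)|$. Then $X,Y$ are separated by an admissible set that has at most $k$ nodes or is a proposal.

*Proof.* Assume that no admissible set of at most $k$ nodes separates $X,Y$. Put $\mathbf A=Ant(X,Y)$ and $\mathcal G=\mathcal M^{\mathcal F}$. A pair with a smaller anterior set is recorded exactly when it is nonadjacent in $\mathcal G$. Recorded sets separate in $\mathcal G$, by Lemma 2.

The nodes $X,Y$ are not mutually anterior, since otherwise $Bd(X)=Ne(X)$ would separate them by Lemma 1(4). Say $X\notin Ant(Y)$. As $\varnothing$ does not separate them, $X$ has an arrowhead by Lemma 1(2). So $X$ has no undirected edge and no child in $\mathbf A$. If $X$ has a spouse in $\mathbf A$, that spouse is an ancestor of $Y$. Then $Y\notin Ant(X)$, and the same reasoning applies to $Y$. Up to symmetry, two cases remain.

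*Case A: all edges at $X$ in $\mathcal M[\mathbf A]$ come from parents of $X$.* Take Type A with $\mathbf B=Pa(X)$. The set $\mathbf A\setminus\{X\}$ contains all nodes anterior to its members. So it contains $\mathbf Q\setminus\{X\}$, and its pairs have smaller anterior sets.

Let $\mathcal G^*$ consist of $\mathcal G[\mathbf A\setminus\{X\}]$ together with $X$ and the edges from $\mathbf B$ into $X$. In $\mathcal G^*$ the set $\mathbf B$ separates $X$ from every nonadjacent node, and separations not involving $X$ are unchanged. Thus $\mathcal G^*$ is a MAG in which $\mathbf Q$ is closed. Since $\mathcal M[\mathbf A]\subseteq\mathcal G^*\subseteq\mathcal G[\mathbf A]$, it agrees with $\mathcal M$ on the admissible tests within $\mathbf A$.

*Case B: the pair is crossed.* Each of $X,Y$ has a spouse, so $\mathbf B=Pa(X)\cup Pa(Y)$ has at most $2k-2$ nodes. Take Type B with this set, and put $\mathcal G^*=\mathcal G$. By Lemma 1(5), every other pair in $\mathbf A$ has a smaller anterior set. By Lemma 1(3) and (5), the sets $\mathbf Q\setminus\{X\}$ and $\mathbf Q\setminus\{Y\}$ are closed in $\mathcal G$. By Lemma 4, $\mathbf Q\setminus\{X,Y\}$ separates $X,Y$, and $\mathbf Q$ is closed.

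In both cases $\mathcal G^*[\mathbf Q]$ fits the description, so the MAG we construct is equivalent to it. By Lemma 1(1), Lemma 3 and Fact 2, this MAG has an admissible separating set for $X,Y$. The proposal is therefore admissible. It separates $X,Y$ in $\mathcal G^*$, hence in $\mathcal M$. ∎

When parent sets are admissible, the candidates can be narrowed to constant size. Let $\mathcal F_k$ be the family of admissible sets with at most $k$ nodes.

**Lemma 6.** Let $\mathcal M$ have degree at most $k$. Take a record that is complete for $\mathcal F_k$, and put $\mathcal G_k=\mathcal M^{\mathcal F_k}$. Let $Cand(X)$ consist of the nodes $W$ adjacent to $X$ in $\mathcal G_k$ such that
$$W\in Sep(V,X)\quad\text{for every }V\ne X\text{ adjacent to }W\text{ but not to }X\text{ in }\mathcal G_k .$$
Then $Pa(X)\subseteq Cand(X)$. If all sets $Bd(W)$ are admissible, then $|Cand(X)|\le k^2$.

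*Proof.* A parent $W$ of $X$ is a noncollider on every path $\langle V,W,X\rangle$ of $\mathcal G_k$. By Lemma 2 it belongs to $Sep(V,X)$.

For the bound, let $W\in Cand(X)$ be nonadjacent to $X$ in $\mathcal M$. Neither $Bd(X)$ nor $Bd(W)$ separates them. By Lemma 1(4), $W\notin Ant(X)$, and $W$ is adjacent in $\mathcal M$ to some $V\in Ant(X)\setminus\{X\}$.

If $V,X$ were nonadjacent in $\mathcal M$, then $Bd(X)$ would separate them. Their recorded set would lie in $Ant(X)$ and so omit $W$, a contradiction. Hence every candidate is within distance two of $X$ in $\mathcal M$. ∎

### 2.4 Deciding when to stop

A complete record determines all admissible answers. So we can decide without further tests whether those answers identify the model within a class $\mathcal C$, by inspecting its members. For the class of all MAGs this can be done efficiently.

**Lemma 7.** Let $\mathcal M$ have degree at most $k$, let $c$ be additive, and let the record be complete for $\mathcal F$. One can decide in polynomial time whether all MAGs that agree with $\mathcal M$ on the admissible tests are equivalent.

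*Proof.* Let $\mathcal G=\mathcal M^{\mathcal F}$. If its degree exceeds $k$, then $\mathcal G$ and $\mathcal M$ show that the answer is no. So assume its degree is at most $k$.

Call a MAG $\mathcal H$ a *rival* if its skeleton is that of $\mathcal G$ minus one edge $XY$, all recorded separations hold in it, and no admissible set separates $X,Y$ in it. We claim that the answer is no exactly when a rival exists.

If $\mathcal H$ is a rival, then $\mathcal H^{\mathcal F}$ is equivalent to $\mathcal G$ by Lemma 2 and Fact 3. So $\mathcal H$ and $\mathcal G$ both agree with $\mathcal M$ on the admissible tests, although their skeletons differ.

Conversely, suppose the answer is no. Then some agreeing MAG $\mathcal M'$ is inequivalent to $\mathcal G$. Its closure $\mathcal G'$ is equivalent to $\mathcal G$, so $\mathcal G'$ has an edge outside $\mathcal M'$. Choose such an edge $XY$ with $\mathbf A=Ant(X,Y)$ smallest, and delete it from $\mathcal G'$ to obtain $\mathcal H$. Since $\mathcal M'\subseteq\mathcal H\subseteq\mathcal G'$, the graph $\mathcal H$ is ancestral and has the same anterior relation and admissible answers as $\mathcal M'$.

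It remains to separate $X,Y$ in $\mathcal H$. If they are not crossed, Lemma 1(4) applies. If they are crossed, Lemma 1(5) and the choice of the edge give $\mathcal H[\mathbf A]=\mathcal M'[\mathbf A]$, where they can be separated. So $\mathcal H$ is a rival.

Finally, in any rival the recorded sets are irreducible, and the degree is at most $k$. Apply Lemmas 1(4) and 4 to the rival, with all sets admissible. They show that $X,Y$ are separated by a set of at most $k$ nodes, or by $HIE(\mathbf B\cup\{X,Y\})\setminus\{X,Y\}$ for some $|\mathbf B|\le2k-2$. We try these polynomially many descriptions on the full node set. For each that fits a MAG, we check whether a cheapest separating set of $X,Y$ exceeds the budget. ∎

### 2.5 Hiding a separating set

Both lower bounds use the following observation. Suppose each of $m$ models has its own admissible test that is answered "separated" in that model alone, and all other admissible tests have the same answer in all $m$ models. Then $t$ tests identify a uniformly random model with probability at most $(t+1)/m$. Indeed, once its random choices are fixed, an algorithm follows one fixed sequence of tests until it hits the model's own test.

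**Lemma 8.** For $k\ge4$, there is an additive cost and a budget for which determining all admissible answers with probability $2/3$ requires $\Omega(N^{2k})$ admissible tests. This holds for MAGs of degree at most $k$ without undirected edges.

*Proof.* *Step 1: the models.* Put $g=k-1$ and $h=n+g(n+1)$. The graph has two sides. Each side contains the following, where $1\le a\le g$ and $1\le j\le n+1$.

- A *spine* $C_1\leftrightarrow\dots\leftrightarrow C_h$, and a path $E_1\to\dots\to E_{h+2g}$, with $C_l\to E_l$ for $l\le h$.
- *Switches* $W_{a,j}$, and paths $P_{a,1}\to\dots\to P_{a,n+1}$ and $S_{a,n+1}\to\dots\to S_{a,1}$, with $S_{a,j}\leftrightarrow W_{a,j}\to P_{a,j}$.
- Nodes $R_{a,i}$ for $1\le i\le n$, with parents $P_{a,i}$ and $S_{a,i+1}$.
- A path $F_1\to\dots\to F_{2g+n}$, and *terminals* $T_1,\dots,T_n$.

Number the $2g$ paths of $P$-nodes and $S$-nodes. The $l$-th receives an edge from $E_{h+l}$ into its first node, and sends an edge from its last node to $F_l$. Each switch is the spouse of a spine node on its own side, and each terminal is the spouse of a spine node on the other side. Every spine node is used once.

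Each side has a secret $(t,i_1,\dots,i_g)\in\{1,\dots,n\}^k$. Its *special* terminal $T_t$ has parents $R_{1,i_1},\dots,R_{g,i_g}$. Every other terminal $T_u$ has the single parent $F_{2g+u}$. This gives $n^{2k}$ ancestral graphs of degree at most $k$ on $O(kn)$ nodes, which we pad to $N$ with isolated nodes.

Spine nodes and switches have weight 0. All other nodes have weight 1 and are called *heavy*. The budget is 0.

*Step 2: the models are MAGs.* By Fact 1 it suffices to exclude a path, with at least one interior node, whose interior nodes are all colliders and ancestors of an endpoint. A single such collider is impossible in an ancestral graph.

With two or more, the interior is connected by bidirected edges. Terminals have no children, so the interior consists of spine nodes, switches and $S$-nodes of one side. The endpoints are parents or spouses of these, and none is a proper descendant of a switch. So no switch is interior, and hence no $S$-node is. The endpoints are then spouses of spine nodes, and none is a proper descendant of that spine. No such path exists.

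*Step 3: the tests that reveal nothing.* Terminals are childless and heavy, so they are never interior to an open walk. Tests between two nonterminals therefore do not depend on the secrets. Nor do tests between a terminal and a nonterminal of the other side.

A terminal $T$ is joined to every other node of its own side by a walk whose interior consists of heavy noncolliders. For spine nodes and heavy nodes, go through $E_h$. For a switch, use one of the routes
$$W_{a,j}\to P_{a,j}\to\dots\to T,\qquad W_{a,j}\leftrightarrow S_{a,j}\to\dots\to T .$$
If $T$ is special, the first route exists for $j\le i_a$ and the second for $j>i_a$. Otherwise both always exist. So these pairs are never separated.

*Step 4: terminals on opposite sides.* Let $T,T'$ be such a pair. The interior of an open walk between them lies on one side. Consider the side of $T$, which a walk from $T'$ enters at the spine.

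If the spine is not contained in $\mathbf Z$, follow it to a nearest node outside $\mathbf Z$ and then take a directed path to $T$. This walk is open. If the spine is contained in $\mathbf Z$, every switch can be reached. Blocking the first route requires that switch to be in $\mathbf Z$, and blocking the second requires it to be outside $\mathbf Z$.

So this side is blocked only if $T$ is special and, on this side, $\mathbf Z$ consists exactly of the spine and the $W_{a,j}$ with $j\le i_a$. Conversely, suppose this holds. The first node outside $\mathbf Z$ that an open walk from $T'$ reaches on this side is a $W_{a,j}$ with $j>i_a$ or an $S_{a,j}$ with $j\le i_a$. It is entered through an arrowhead and all its proper descendants are heavy, so the rest of the walk must be directed. But the node is not an ancestor of $T$.

The same applies to the other side. Each model thus has exactly one admissible separation between opposite terminals, and it identifies both secrets. The observation gives $\Omega(n^{2k})=\Omega(N^{2k})$ tests. ∎

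The condition on undirected neighbourhoods in Lemma 5 cannot be dropped.

**Lemma 9.** If the sets $Ne(X)$ need not be admissible, the task of Lemma 8 can require $\Omega(2^{N/3})$ admissible tests at degree three.

*Proof.* Take undirected paths $A_1-\dots-A_n$ and $B_1-\dots-B_n$, and a secret $I\subseteq\{1,\dots,n\}$. Add $A_i-W_i-B_i$ for $i\in I$, and $A_i\to W_i\leftarrow B_i$ otherwise. The graph is ancestral and has no crossed pair, so it is a MAG by Lemma 1(4).

Let the admissible sets be the subsets of $\{W_1,\dots,W_n\}$. Only pairs $A_i,B_j$ can then be separated, and only by $\{W_l:l\in I\}$. The argument of the observation applies to these $2^n$ conditioning sets. ∎

### 2.6 Counting the tests

We first treat a budget given in advance.

**Theorem 1.** Let $\mathcal M$ be a MAG on $N$ nodes of degree at most $k$. Let $\mathcal F$ be any admissible family that contains every $Ne(X)$, a condition that is vacuous without selection bias. Then the PAG of $\mathcal M^{\mathcal F}$, and hence the answer to every admissible test, can be obtained from

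1. $O(N^{2k+1})$ admissible tests in general;
2. $O(N^{k+2})$ admissible tests if $\mathcal F$ also contains every $Pa(X)$.

The output is the PAG of $\mathcal M$ whenever every nonadjacent pair has an admissible separating set. For additive costs the running time is polynomial. For $k\ge4$, the bound in (1) is optimal up to a factor $O(N)$.

*Proof.* There are three stages. Whenever a test separates an unrecorded pair, we prune the set and record it. Pruning takes $O(N^4)$ admissible tests in total.

The first stage tests every pair against every set in $\mathcal F_k$, using $O(N^{k+2})$ tests. It then computes the sets $Cand(X)$ of Lemma 6.

The second stage makes $N$ passes. Each pass computes the proposals from the current record and tests the admissible ones. By Lemma 5, a pass records every pair that minimizes $|Ant(X,Y)|$ among the unrecorded pairs with an admissible separating set. So the record is complete after $N$ passes. A pass uses $O(N^{2k})$ tests in general. In case (2) it uses $O(N^2)$ tests, because Lemma 6 leaves a constant number of proposals per pair.

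The third stage applies Fact 3 and needs no tests. Summing the stages gives both upper bounds, and Lemma 8 gives the lower bound. ∎

Raising the budget only when necessary now gives the main result.

**Theorem 2.** Let $\mathcal C$ be a known class of MAGs as in Definition 2, and let $\mathcal M\in\mathcal C$ have degree at most $k$.

1. For $c(\mathbf Z)=|\mathbf Z|$, the sound and complete PAG of $\mathcal M$ can be obtained from $O(N^{k+2})$ tests, each conditioning on at most $\kappa_{\mathcal C}(\mathcal M)$ nodes. Latent variables and selection bias are allowed.
2. For any cost $c$, if $\mathcal M$ has no undirected edges, its PAG can be obtained from $O(N^{2k+2})$ tests, each of cost at most $\kappa_{\mathcal C}(\mathcal M)$.

The algorithm is not given $\kappa_{\mathcal C}(\mathcal M)$. If $\mathcal C$ is the class of all MAGs and $c$ is additive, it runs in polynomial time.

*Proof.* Call a test *pending* if it has not been performed, its pair is unrecorded, and its conditioning set has at most $k$ nodes or is a current proposal. In case (1), proposals are introduced only after the pending tests with at most $k$ nodes are exhausted, and $Cand$ is then fixed by Lemma 6. In case (2), proposals are used from the start, with $Cand(X)$ the set of all other nodes.

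Always perform a cheapest pending test, pruning and recording as before. The first test has cost $c(\varnothing)$. Suppose a later test is about to be performed whose cost $b$ exceeds all costs so far. We claim that the record is complete for $\{\mathbf Z:c(\mathbf Z)<b\}$.

In case (1) with $b\le k$ this is immediate. Otherwise every $Ne(X)$ and every recorded set costs less than $b$. If the record were incomplete, Lemma 5 would give an unrecorded pair a separating set of cost below $b$ that is small or a proposal. That test cannot have been performed, so it is pending. This contradicts the choice of $b$.

We thus know the answers to all tests of cost below $b$. If they identify one equivalence class in $\mathcal C$, we stop and output its PAG. If not, then $\kappa_{\mathcal C}(\mathcal M)\ge b$, and we continue. If no test is pending, the same argument shows that the record is complete for the family of all sets, and Fact 3 gives the PAG. Hence no test costs more than $\kappa_{\mathcal C}(\mathcal M)$.

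Small sets account for $O(N^{k+2})$ tests and pruning for $O(N^4)$. The record changes $O(N^2)$ times. Each version has $O(N^2)$ proposals in case (1) and $O(N^{2k})$ in case (2). This gives the stated totals. The time bound follows from Lemma 7. ∎

In particular, $\mathcal C$ may be the class of MAGs of degree at most $k$. On every such model, the largest conditioning set is then no larger than that of any correct deterministic algorithm, FCI+ included. For this class we bound the number of tests, but do not claim that the stopping rule runs in polynomial time.

Since Theorem 1 uses only admissible tests, it needs faithfulness only for those tests. This gives a finite-sample guarantee. For discrete variables, put
$$\delta_p(X,Y\mid\mathbf Z)=\sum_{x,y,z}\big|p(x,y,z)-p(x,z)\,p(y\mid z)\big| .$$

**Corollary 10.** Let $p$ be Markov to a MAG $\mathcal M$ of degree at most $k$, with at most $q$ states per variable. Let $s\ge k$ and $\lambda>0$ be given. Suppose every nonadjacent pair has a separating set of at most $s$ nodes, and $\delta_p(X,Y\mid\mathbf Z)\ge\lambda$ whenever $|\mathbf Z|\le s$ and $\mathbf Z$ does not separate $X,Y$. Then, with probability at least $1-\eta$, the PAG can be recovered using $O(N^{k+2})$ tests on
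$$n=O\big(\lambda^{-2}(q^{s+2}+\log(N/\eta))\big)$$
independent samples, in time polynomial in $N$ and $n$.

*Proof.* Let $p,\hat p$ be distributions of $(X,Y,\mathbf Z)$ at $\ell_1$-distance $\epsilon$. The triangle inequality gives
$$\sum_z\hat p(z)\sum_y|p(y\mid z)-\hat p(y\mid z)|\le2\epsilon ,$$
and hence $|\delta_p-\delta_{\hat p}|\le4\epsilon$. Thresholding the empirical value at $\lambda/2$ therefore answers a test correctly if $\epsilon<\lambda/8$.

Apply Hoeffding's inequality to each event of a table with at most $q^{s+2}$ cells. A given test then fails with probability at most $2^{q^{s+2}}e^{-n\lambda^2/128}$. Take a union bound over the $O(N^{k+2})$ tests that Theorem 1(2) performs with a correct oracle. If all of these are answered correctly, the sample run coincides with the oracle run. ∎

For constant $q$ and $\lambda$ and $s=\Theta(\log N)$, both time and sample size are polynomial, whereas trying all sets of at most $s$ nodes takes $N^{\Theta(\log N)}$ tests. The factor $N$ between Lemma 8 and Theorem 1(1) remains open.

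## References

S. Akbari, E. Mokhtarian, A. Ghassami and N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*, 2021.

S. Asmussen and D. Edwards. Collapsibility and response variables in contingency tables. *Biometrika* 70, 1983.

T. Claassen, J. M. Mooij and T. Heskes. Learning sparse causal models is not NP-hard. *UAI*, 172–181, 2013.

T. Claassen, J. M. Mooij and T. Heskes. Proof supplement – Learning sparse causal models is not NP-hard. arXiv:1411.1557, 2014.

D. Colombo, M. H. Maathuis, M. Kalisch and T. S. Richardson. Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics* 40:294–321, 2012.

M. Franquesa Monés, J. Zhang and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

R. Ganian, V. Korchemna and S. Szeider. Revisiting causal discovery from a complexity-theoretic perspective. *IJCAI*, 2024.

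M. Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. *NeurIPS*, 2023.

T. Korhonen, F. V. Fomin and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. arXiv:2403.08562, 2024.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics* 30:962–1030, 2002.

R. Y. Rohekar, S. Nisimov, Y. Gurwicz and G. Novik. Iterative causal discovery in the possible presence of latent confounders and selection bias. *NeurIPS*, 2021.

P. Spirtes. An anytime algorithm for causal inference. *AISTATS*, 2001.

J. Tian, A. Paz and J. Pearl. Finding minimal d-separators. Technical Report R-254, UCLA, 1998.

B. van der Zander, M. Liśkiewicz and J. Textor. Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270:1–40, 2019.

J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172:1873–1896, 2008.
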